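# Blind Deconvolution of Digital Images Without a Prior: Positive Entropy Determines the Blur up to Integer Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identifiability of blind deconvolution is studied for stationary sources with finitely many integer gray levels and an otherwise unknown distribution. We prove that if such a source has positive entropy rate, then the law of the blurred image determines the blur up to a ratio of two finitely supported integer kernels. The blur may be any nonzero summable kernel, even a band-limited one, and independent stationary Gaussian noise of unknown spectrum is allowed. No independence of pixels, sparsity, mixing or training data is needed. Neither the entropy assumption nor the integer factor can be removed in general. We give conditions on the blur, and alternatively on the source, under which the factor is trivial, and we extend the result to mixtures of dependent sources. Finally, we bound the Mahler measure of the integer kernels that can be divided out of a source, and show that a finiteness property of these kernels is equivalent to Lehmer's conjecture.

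## 1 Introduction

*Blind deconvolution* (BD) asks for a scene and a blur when only their convolution is observed. Something must be assumed about the scene, and the usual assumption is a probabilistic model. Bronstein, Bronstein, Zibulevsky and Zeevi [6] set the goal of handling sources of arbitrary distribution. They train a kernel that makes similar images sparse, and then treat the sparsified image as i.i.d. Their analysis covers i.i.d. sources and invertible blurs.

This leaves a basic question: what does a blurred image say about the blur when the distribution of the source is unknown? We answer it for *digital* sources, whose pixels take finitely many integer values before the blur is applied. Binary text, bar codes, coded communication signals and stored test images are of this kind.

### 1.1 Problem formulation

Images are indexed by $\mathbb Z^d$, $d\ge1$. A *field* is a strictly stationary random array, and fields that appear in one expression are jointly stationary. Ergodicity is assumed only where stated. A field is *digital* if it takes values in a finite subset of $\mathbb Z$, or of $\mathbb Z^m$ for vector fields. The observation is

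$$X=W*S+B+U. \tag{1}$$

Here $W\in\ell^1(\mathbb Z^d)$ is a real kernel and $S$ is a digital source. The *background* $B$ is a bounded real field of zero entropy, such as a constant offset or a periodic pattern. The noise $U$ is a centered Gaussian field independent of $(S,B)$. Both $B$ and $U$ may vanish.

Nothing else is known, not even the number of gray levels. Any quadruple $(W',S',B',U')$ of this kind that produces the same law of $X$ is called an *explanation* of $X$.

With $\Lambda_n=\{0,\dots,n-1\}^d$ and $H$ the Shannon entropy in nats, the *entropy rate* of the source is

$$h(S)=\lim_{n\to\infty}n^{-d}H(S_{\Lambda_n}).$$

An *integer kernel* is a finitely supported integer array. Under convolution these kernels form the ring $\mathcal R=\mathbb Z[z_1^{\pm1},\dots,z_d^{\pm1}]$. It has unique factorization, and its units are the signed shifts $\pm z^x$. We write $\hat W(\xi)=\sum_xW_xe^{-ix\cdot\xi}$. For a vector of kernels and a vector field, we put $W\cdot Y=\sum_jW^j*Y^j$.

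### 1.2 Previous work

For non-Gaussian i.i.d. sources, the classical theory identifies an invertible blur up to scale and shift [2, 9]. Finite-dimensional results rely on subspace or sparsity constraints [20]; without constraints the problem is badly ambiguous [7].

The closest results concern finite alphabets. Li [19], Gamboa and Gassiat [11], and Gassiat and Gautherat [12] allow dependent inputs. They assume an invertible filter and a richness condition on the input, such as that every finite word occurs. Instantaneous finite-alphabet mixtures are treated in [1]. These assumptions exclude sources with forbidden patterns, and they exclude diffraction-limited optics, whose frequency response vanishes on an open set.

A related line of work concerns a single process. Borichev, Sodin and Weiss [4], building on a theorem of Szegő, show that a finite-valued stationary process on $\mathbb Z$ with a spectral gap is periodic. In BD one must compare two unknown processes, and neither needs to have a spectral gap.

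We show that $h(S)>0$ alone forces the blurs of any two explanations, if $W\ne0$, to differ by a ratio of integer kernels. The main step is a statement about digital vector fields: a linear relation with summable real coefficients implies, up to zero entropy, a relation with finitely many integer coefficients.

Several ingredients have known origins. Lexicographic prediction is from Helson and Lowdenslager [15]. Conditional laws given the past are used to find algebraic structure in [22]. The extremal subspace argument of Section 3.3 is modelled on the Harder–Narasimhan filtration [14]. The link between entropy, Mahler measure and Lehmer's problem is known for automorphisms of compact groups [21]. The pigeonhole step in Appendix A.2 is in the style of Bloch and Pólya [3].

Section 2 states the main theorems, and Section 3 proves them. Section 4 gives conditions for exact identification and a consistent estimator. Section 5 studies the integer kernels that can be divided out of a source.

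## 2 The ambiguities of blind deconvolution

**Theorem 1** *Let $(W,S,B,U)$ and $(W',S',B',U')$ be explanations of the same observation, with $W\ne0$ and $h(S)>0$. Then $U$ and $U'$ have the same law, and there are nonzero coprime integer kernels $P,Q$ such that*

$$Q*W=P*W'. \tag{2}$$

*Moreover, $S$ and $S'$ have a stationary coupling in which*

$$h(Q*S'-P*S)=0. \tag{3}$$

The theorem is sharp in two ways. If $h(S)=0$, then $W*S$ can be absorbed in the background, and $W'$ is arbitrary. Also, every pair $P,Q$ occurs: for a digital field $T$ of positive entropy and a summable $V\neq0$, take

$$S=Q*T,\qquad W=P*V,\qquad S'=P*T,\qquad W'=Q*V.$$

Thus a blur with infinitely many free parameters is reduced to a countable list of candidates.

The same holds for a single-sensor mixture

$$X=\sum_{j=1}^mW^j*S^j+B+U. \tag{4}$$

Call a digital vector field $S$ *nondegenerate* if $h(v\cdot S)>0$ for every nonzero $v\in\mathcal R^m$. By Proposition 1 below, for $m=1$ this means $h(S)>0$. Independent sources of positive entropy are nondegenerate, but independence is not required.

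**Theorem 2** *Suppose that $S$ in (4) is nondegenerate, and that the law of $X$ is also produced by a model of the form (4) with kernels $W'^1,\dots,W'^{m'}$ and arbitrary digital sources. Then there are integer kernels $Q\ne0$ and $P^{jk}$ such that*

$$Q*W^j=\sum_{k=1}^{m'}P^{jk}*W'^k,\qquad j=1,\dots,m.$$

*In particular, if the $W^j$ are linearly independent over $\mathcal R$, then $m'\ge m$.*

## 3 Linear relations between digital fields

Both theorems rest on the following result.

**Theorem 3** *Let $Y$ be a digital field with $m$ components. Suppose that $W\cdot Y=0$ for a nonzero vector $W$ of summable real kernels. Then $h(v\cdot Y)=0$ for some nonzero $v\in\mathcal R^m$.*

We first find many integer functionals of a large block of $Y$ whose joint entropy is small. We then turn them into a single convolution of small entropy rate. Finally, we show that arbitrarily small rates imply rate zero.

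### 3.1 Entropy rate

Order $\mathbb Z^d$ lexicographically. We use the following standard facts [8, 13]. In them, $Y,Z$ are finite-valued fields and $\mathcal F$ is a shift-invariant σ-algebra.

**(E1)** The conditional rate satisfies

$$h(Y|\mathcal F)=\lim_n n^{-d}H(Y_{\Lambda_n}|\mathcal F)=\inf_n n^{-d}H(Y_{\Lambda_n}|\mathcal F)=H\big(Y_0\,|\,(Y_x)_{x<0},\mathcal F\big).$$

In particular, on a fixed alphabet $h(Y)$ is upper semicontinuous in the law of $Y$.

**(E2)** The chain rule $h(Y,Z|\mathcal F)=h(Z|\mathcal F)+h(Y|\sigma(Z)\vee\mathcal F)$ holds. A finite-valued field that is a function of $Y$ has rate at most $h(Y)$.

**(E3)** An invariant σ-algebra $\mathcal Z$, or a field that generates it, has *zero entropy* if every finite-valued $\mathcal Z$-measurable field has rate zero. Joins of such σ-algebras have zero entropy, and $h(Y|\mathcal F\vee\mathcal Z)=h(Y|\mathcal F)$.

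**Proposition 1** *Let $Y$ be a finite-valued real vector field, and let $P\ne0$ be a finitely supported real kernel, applied to each component. Then $h(P*Y)=h(Y)$.*

**Proof:** One inequality is (E2). For the other, Laurent polynomials have no zero divisors, so $P*(1_{\Lambda_n}Y)$ determines $Y_{\Lambda_n}$. In turn, $P*(1_{\Lambda_n}Y)$ is determined by $P*Y$ on a translate of $\Lambda_n$ and by $Y$ on a boundary layer of $O(n^{d-1})$ sites. ∎

### 3.2 Predictable functionals of a block

Assume the hypothesis of Theorem 3. Let $\gamma>0$ be the normalized measure of $\{\xi:\hat W(\xi)\ne0\}$. Fix $n$ and put $\Lambda=\Lambda_n$. Let $\mathcal P$ be the completed σ-algebra generated by the earlier blocks $Y_{\Lambda+nk}$, $k<0$. Define

$$L=\{a\in\mathbb R^{mn^d}:\ \langle a,Y_\Lambda\rangle\text{ is }\mathcal P\text{-measurable}\},\qquad \epsilon_n=n^{-d}H(Y_\Lambda)-h(Y).$$

Note that $\epsilon_n\to0$. Write $L(Y)$ for the family $(\langle a,Y_\Lambda\rangle)_{a\in L}$.

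**Proposition 2** *The space $L$ has the following properties:*

1. *It has a basis of integer vectors.*
2. *$H(L(Y))\le\epsilon_nn^d$.*
3. *$\dim L\ge\gamma n^d$.*

**Proof:** (1) Call two patterns $y,y'$ compatible if, with positive probability, the conditional law of $Y_\Lambda$ given $\mathcal P$ charges both. Then $a\in L$ exactly when $\langle a,y-y'\rangle=0$ for all compatible pairs. These equations have integer coefficients.

(2) Apply (E1) to the field of blocks. Since $L(Y)$ is both a function of $Y_\Lambda$ and $\mathcal P$-measurable,

$$n^dh(Y)=H(Y_\Lambda|\mathcal P)\le H(Y_\Lambda|L(Y))=H(Y_\Lambda)-H(L(Y)).$$

(3) Let $\mathcal H$ be the closed linear span in $L^2$ of all the variables $Y^j_x$. Let $\mathcal H_-$ be the closed span of those in earlier blocks. Map $a$ to the component of $\langle a,Y_\Lambda\rangle$ orthogonal to $\mathcal H_-$. The kernel of this map lies in $L$, so its rank $\rho$ satisfies

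$$\rho\ge mn^d-\dim L. \tag{5}$$

Choose an orthonormal basis $e^1,\dots,e^\rho$ of the range, and let $e^i_k$ be the translate of $e^i$ by $nk$. For $k<0$ we have $e^i_k\in\mathcal H_-$. By stationarity, the whole family $(e^i_k)$ is orthonormal.

Put $g^i_x=\mathbb E[Y_xe^i]\in\mathbb R^m$. Since $g^i_{x-nk}=\mathbb E[Y_xe^i_k]$, Bessel's inequality gives $g^i\in\ell^2$. The relation $W\cdot Y=0$ gives $W\cdot g^i=0$, that is,

$$\sum_{j=1}^m\hat W^j(\xi)\,\hat g^{i,j}(\xi)=0\quad\text{for almost every }\xi. \tag{6}$$

Let $\Gamma$ be the group of the $n^d$ frequencies $\tau$ with $n\tau=0$ modulo $2\pi$. We claim that the vectors

$$G^i(\xi)=\big(\hat g^i(\xi+\tau)\big)_{\tau\in\Gamma}\in\mathbb C^{mn^d},\qquad i=1,\dots,\rho,$$

are linearly independent for almost every $\xi$.

Suppose not. Choosing a dependence measurably on a fundamental domain of $\Gamma$, we obtain bounded $\Gamma$-periodic functions $u^i$, not all zero almost everywhere, with $\sum_iu^i\hat g^i=0$. Let $u^i_k$ be the Fourier coefficient of $u^i$ at the site $nk$, and set $\zeta=\sum_{i,k}u^i_ke^i_k$. This is a nonzero element of the complexification of $\mathcal H$. But

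$$\mathbb E[Y_x\zeta]=\sum_{i,k}u^i_k\,g^i_{x-nk}=0$$

for every $x$, a contradiction.

By (6), all the $G^i(\xi)$ lie in a subspace of codimension $\#\{\tau\in\Gamma:\hat W(\xi+\tau)\ne0\}$. The average of this number over $\xi$ is $\gamma n^d$. Hence $\rho\le(m-\gamma)n^d$, and (5) completes the proof. ∎

### 3.3 From block functionals to a convolution

The functionals in $L$ are tied to a grid of blocks. Applying all of them at all $n^d$ positions of the grid could multiply their entropy by $n^d$. Submodularity of entropy lets us avoid this loss.

**Proposition 3** *For every $n$ and every $\lambda>\epsilon_n/\gamma$, there is a nonzero $v\in\mathcal R^m$ with $h(v\cdot Y)<m\lambda$.*

**Proof:** Let $\mathbb K=\mathbb Q(z_1,\dots,z_d)$ and $\mathbb K_n=\mathbb Q(z_1^n,\dots,z_d^n)$. The monomials $z^{-x}$, $x\in\Lambda$, form a basis of $\mathbb K$ over $\mathbb K_n$. In this proof, subspaces of $\mathbb K^m$ and their dimensions are over $\mathbb K_n$. The whole space has dimension $mn^d$.

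For $v\in\mathcal R^m$, let $[v]$ be the subsampled field $k\mapsto(v\cdot Y)_{nk}$. Then $[r(z^n)v]=r*[v]$ for $r\in\mathcal R$. Every subspace $V$ is spanned by some $v_1,\dots,v_t\in\mathcal R^m$. Define

$$\eta(V)=h([v_1],\dots,[v_t]).$$

This does not depend on the spanning set. Indeed, if $v\in V\cap\mathcal R^m$, then $r(z^n)v=\sum_ir_i(z^n)v_i$ for some $r,r_i\in\mathcal R$ with $r\ne0$. Proposition 1 and (E2) give

$$h([v],[v_1],\dots,[v_t])=h(r*[v],r*[v_1],\dots,r*[v_t])\le h([v_1],\dots,[v_t]),$$

so adding $v$ changes nothing.

By stationarity, $\eta(z_iV)=\eta(V)$. Given $V$ and $V'$, include a spanning set of $V\cap V'$ in spanning sets of both. Submodularity of Shannon entropy then gives

$$\eta(V+V')+\eta(V\cap V')\le\eta(V)+\eta(V'). \tag{7}$$

Put $f(V)=\lambda\dim V-\eta(V)$ and $f^*=\sup_Vf(V)<\infty$. For an integer vector $a\in L$, let $v_a=\sum_{x\in\Lambda}a_xz^{-x}\in\mathcal R^m$, so that $[v_a]_0=\langle a,Y_\Lambda\rangle$. By Proposition 2, the span $V_0$ of these vectors has $\dim V_0\ge\gamma n^d$ and $\eta(V_0)\le\epsilon_nn^d$. Thus $f^*>0$.

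Let $s$ be the largest dimension such that the supremum of $f$ over subspaces of dimension $s$ equals $f^*$. There is $\delta>0$ such that $f\le f^*-\delta$ in all larger dimensions. Choose $V$ of dimension $s$ with $f(V)>\max(0,f^*-\delta/2)$. By (7),

$$f(V+z_iV)\ge2f(V)-f^*>f^*-\delta.$$

So $V+z_iV$ has dimension $s$, and $z_iV=V$ for every $i$.

Since $f(V)>0$, there is a nonzero $v\in V\cap\mathcal R^m$. All its shifts lie in $V$. The fields $[z^{-x}v]$, $x\in\Lambda$, together form the field of blocks of $v\cdot Y$. Therefore

$$n^dh(v\cdot Y)\le\eta(V)<\lambda\dim V\le\lambda mn^d.\qquad∎$$

### 3.4 Proofs of the theorems

**Proof of Theorem 3:** For $\epsilon>0$, let $\mathcal V_\epsilon$ be the span over $\mathbb K$ of all $v\in\mathcal R^m$ with $h(v\cdot Y)<\epsilon$. By Proposition 3, each $\mathcal V_\epsilon$ is nonzero. These spaces decrease as $\epsilon\downarrow0$ and have dimension at most $m$, so they stabilize.

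Take a nonzero $v\in\mathcal R^m$ that lies in all of them. For each $\epsilon$ we can write $rv=\sum_ir_iv_i$ with at most $m$ terms, where $r,r_i\in\mathcal R$, $r\ne0$ and $h(v_i\cdot Y)<\epsilon$. By Proposition 1,

$$h(v\cdot Y)=h\big(r*(v\cdot Y)\big)\le m\epsilon.$$

Let $\epsilon\to0$. ∎

**Proof of Theorem 2:** We first remove the noise. The field $W\cdot S+B$ is bounded. Hence, for every finitely supported $\phi$,

$$\lim_{t\to\infty}t^{-2}\log\mathbb E\,e^{t\langle\phi,X\rangle}=\tfrac12\operatorname{var}\langle\phi,U\rangle.$$

So $U$ and $U'$ have the same law. Gaussian characteristic functions do not vanish, so the two noiseless fields have the same law as well. Couple $(S,B)$ and $(S',B')$ conditionally independently given this common field. The coupling is stationary, and

$$W\cdot S+B=W'\cdot S'+B'. \tag{8}$$

Extend $(S^1,\dots,S^m)$ by components of $S'$ to a maximal nondegenerate family $Y=(Y^1,\dots,Y^r)$. By maximality, there are integer kernels $Q\ne0$ and $P^{ik}$, and fields $Z^k$ of zero entropy, such that

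$$Q*S'^k=\sum_{i=1}^rP^{ik}*Y^i+Z^k,\qquad k=1,\dots,m'. \tag{9}$$

Set $W^i=0$ for $m<i\le r$, and define

$$A^i=Q*W^i-\sum_kP^{ik}*W'^k.$$

It suffices to show that $A=0$. By (8) and (9),

$$A\cdot Y=Q*(B'-B)+W'\cdot Z.$$

The right side is measurable with respect to $\mathcal Z=\sigma(B,B',Z)$, which has zero entropy. Let $\tilde Y$ be a conditionally independent copy of $Y$ given $\mathcal Z$. Then $Y-\tilde Y$ is digital and $A\cdot(Y-\tilde Y)=0$.

If $A\ne0$, Theorem 3 gives a nonzero $v\in\mathcal R^r$ with

$$0=h\big(v\cdot(Y-\tilde Y)\big)\ge h\big(v\cdot Y\,|\,\sigma(\tilde Y)\vee\mathcal Z\big)=h(v\cdot Y|\mathcal Z)=h(v\cdot Y).$$

This contradicts the nondegeneracy of $Y$. ∎

**Proof of Theorem 1:** Follow the preceding proof with $m=m'=1$. If $r=2$, we may take $Q=1$ and $P^{11}=0$ in (9). Then $A^1=W\ne0$, which is impossible.

So $r=1$. With $P=P^{11}$, equation (9) is (3), and $A=0$ is (2). A nonzero trigonometric polynomial is nonzero almost everywhere. Hence $P\ne0$, and a common factor of $P$ and $Q$ can be cancelled in (2). By Proposition 1 it can also be cancelled in (3). ∎

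### 3.5 Real alphabets and individual images

**Proposition 4** *Let $W\ne0$.*

1. *If the sources in Theorem 1 take values in arbitrary finite subsets of $\mathbb R$, and $h(S)>0$, then (2) holds with nonzero finitely supported real kernels $P,Q$.*
2. *Let $s,s'$ be bounded integer arrays with $W*s=W'*s'$, where $W,W'\in\ell^1$. Suppose that for some $c>0$ and all $n$, the array $s$ contains at least $e^{cn^d}$ distinct patterns of shape $\Lambda_n$. Then (2) holds with nonzero integer kernels.*

**Proof:** (1) Write $S=\sum_ja_jS^j$ and $S'=\sum_ka'_kS'^k$, where the $S^j$ and $S'^k$ are the indicator fields of the gray levels. Choose a maximal nondegenerate subfamily $(S^i)_{i\in I}$. As in (9),

$$Q_0*S=\sum_{i\in I}C^i*S^i+Z,$$

where $0\ne Q_0\in\mathcal R$, the $C^i$ are finitely supported real kernels, and $h(Z)=0$. By Proposition 1, some $C^i$ is nonzero. Theorem 2, applied to $Q_0*X$, gives

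$$Q*C^i*W=\Big(\sum_ka'_kP^{ik}\Big)*Q_0*W'.$$

The left side is nonzero, so this is the required relation.

(2) By the variational principle, the orbit closure of $s$ carries a stationary law of positive entropy. Lift it to a stationary law on the orbit closure of $(s,s')$. There $W*S=W'*S'$ holds by continuity, and Theorem 1 applies. ∎

## 4 Exact identification

### 4.1 Conditions on the blur

For $d\ge2$, call $W$ *isotropic* if $\hat W(0)=1$ and $\hat W(\xi)$ depends only on $|\xi|$ near the origin. This class is nonparametric. It contains every normalized, rotationally symmetric, band-limited point spread function whose samples are summable and taken at or above the Nyquist rate.

Call a nonzero finitely supported $W$ *generic* if, as a real Laurent polynomial, it is not divisible by any integer kernel with more than one nonzero entry. On a given support, this excludes only countably many proper subspaces.

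**Proposition 5** *Let $W,W'$ satisfy (2) with nonzero integer kernels, as they do under the hypotheses of Theorem 1.*

1. *If both are isotropic, then $W=W'$.*
2. *If both are finitely supported and generic, then they agree up to scale and shift.*

**Proof:** (1) Near the origin, $\hat P/\hat Q=\hat W/\hat W'$ is radial wherever $\hat Q\ne0$. Put $N_j=\hat Q\,\partial_j\hat P-\hat P\,\partial_j\hat Q$. For $i\ne j$ we get $\xi_iN_j=\xi_jN_i$ on an open set, and hence on $\mathbb R^d$ by analyticity. The $N_j$ are periodic, so replacing $\xi_i$ by $\xi_i+2\pi$ gives $N_j=0$. Thus $P/Q$ is constant, and the normalization makes it $1$.

(2) We may take $P,Q$ coprime. They remain coprime over $\mathbb R$, so $P$ divides $W$ and $Q$ divides $W'$. Hence each has a single nonzero entry. ∎

### 4.2 Conditions on the source

Call a nonzero $Q\in\mathcal R$ *removable* from $S$ if (3) holds for some digital $S'$ coupled with $S$ and some nonzero $P\in\mathcal R$ coprime to $Q$. For example, $Q$ is removable from $Q*T$ when $T$ is digital. A digital source is *primitive* if $h(S)>0$ and only units are removable. This property does not involve the blur.

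**Proposition 6** *A digital source $S$ with $h(S)>0$ is primitive if and only if, for every observation (1) with $W\ne0$, every explanation satisfies $W=P*W'$ for some $P\in\mathcal R$. If $S$ and $S'$ are both primitive and $W\neq0$, then $W'$ is a signed shift of $W$.*

**Proof:** If $S$ is primitive, then $Q$ in Theorem 1 is a unit. If $S'$ is primitive too, so is $P$.

Conversely, let a non-unit $Q$ be removable, and put $Z=Q*S'-P*S$. The identity $P*S+Z=Q*S'$ gives two explanations with blurs $W=P$ and $W'=Q$. Here $Q$ does not divide $P$. ∎

For a primitive source, (3) says that every competing image is, up to zero entropy, the true image convolved with an integer kernel. A weak local condition is enough for this.

**Proposition 7** *Let $S$ be an ergodic digital source. Suppose that, with positive probability, the conditional law of $S_0$ given all other pixels charges two consecutive integers. Then $S$ is primitive.*

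**Proof:** See Appendix A.1.

The condition holds for ergodic Markov random fields on $\{0,\dots,q\}$, $q\ge1$, with positive conditional probabilities. It also holds for any ergodic digital source after adding an independent i.i.d. Bernoulli field of arbitrarily small positive density. Among sources that satisfy the condition, every nonzero summable blur is identified up to sign and shift, however narrow its passband.

### 4.3 Consistency and stability

Let $\mathcal W\subset\ell^1\setminus\{0\}$ be a compact family in which (2), with nonzero integer kernels, implies $W=W'$. By Proposition 5, one example is the family of all isotropic kernels that are radial on a fixed frequency ball and bounded by a fixed summable envelope.

Fix a finite alphabet in $\mathbb Z$, and let $\mathcal S$ be the set of all stationary laws of sources with that alphabet. Take $B=0$ and white Gaussian noise of level $\sigma\in[0,\bar\sigma]$. Write $\mu(W,\nu,\sigma)$ for the law of $X$ when the source has law $\nu$, and fix a metric $D$ for weak convergence.

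Let $\mu_n$ be the empirical law of the $n^d$ arrays obtained by moving each site of $\Lambda_n$ to the origin in the observed image $1_{\Lambda_n}X$. Let $\tilde W_n$ be the first component of a minimizer of

$$D\big(\mu_n,\mu(W',\nu',\sigma')\big)\quad\text{over }\ \mathcal W\times\mathcal S\times[0,\bar\sigma].$$

**Proposition 8** *For parameters in $\mathcal W\times\mathcal S\times[0,\bar\sigma]$, the following hold:*

1. *For all $h_0,\epsilon>0$ there is $\delta>0$ such that $h(\nu)\ge h_0$ and $D(\mu(W,\nu,\sigma),\mu(W',\nu',\sigma'))<\delta$ imply $\|W-W'\|_1<\epsilon$.*
2. *If the source is ergodic and has positive entropy rate, then $\|\tilde W_n-W\|_1\to0$ almost surely.*

**Proof:** (1) The parameter space is compact and $\mu$ is continuous. By (E1), the pairs of parameters with $h(\nu)\ge h_0$ and $\|W-W'\|_1\ge\epsilon$ form a compact set. By Theorem 1, the distance between the two laws is positive on this set. It is therefore bounded below.

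(2) The product of an ergodic field and an i.i.d. field is ergodic. So $\mu_n$ converges almost surely to the true law $\mu$. The fitted law is within $2D(\mu_n,\mu)$ of $\mu$, and part 1 applies. ∎

## 5 Removable kernels and Mahler measure

The *Mahler measure* of a nonzero finitely supported kernel is

$$M(Q)=\exp\Big((2\pi)^{-d}\int_{[-\pi,\pi]^d}\log|\hat Q(\xi)|\,d\xi\Big).$$

Its logarithm is the log-determinant term in the likelihood of [6]. It is multiplicative. By Jensen's formula and Jensen's inequality, it lies between the modulus of the lexicographically leading coefficient and $\|Q\|_2$. In particular, $M(Q)\ge1$ for integer kernels.

### 5.1 A bound in terms of entropy

**Theorem 4** *Let $S$ be a digital source with $h=h(S)>0$, whose values lie in an interval of length $\Delta$. If $Q$ is the least common multiple of finitely many removable kernels, then*

$$M(Q)^2\le\frac{2\Delta^2}{h}\log\Big(1+\frac4h\Big).$$

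**Proof:** Let $\Lambda=\Lambda_n$. Suppose that $Q_i$ is removable, with corresponding $P_i$ and $S'$. The polynomial

$$Q_i*(1_\Lambda S')-P_i*(1_\Lambda S)$$

is determined by a zero-entropy field on a cube of side $n+O(1)$ and by the values of $S,S'$ on a boundary layer. So its entropy is $o(n^d)$. Since $P_i$ is coprime to $Q_i$, this polynomial determines the class of $1_\Lambda S$ modulo $Q_i$. The classes modulo all the $Q_i$ determine the class modulo $Q$, which therefore has entropy $o(n^d)$ too.

It follows that some class contains at least $e^{(h-o(1))n^d}$ patterns of $S$. Subtracting one of them from the others, we get that many $T\in\mathcal R$ such that $Q*T$ is supported in $\Lambda$ and $\|Q*T\|_2^2\le\Delta^2n^d$. Shift $Q$ so that its support contains $0$. Newton polytopes add under multiplication, so each such $T$ is supported in $\Lambda$.

Apply Gram–Schmidt to the vectors $z^xQ$, $x\in\Lambda$, in lexicographic order. Each resulting vector is $Q$ times a real kernel with leading coefficient $1$. Its length $b_x$ is therefore at least $M(Q)$. We have

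$$\|Q*T\|_2^2=\sum_{x\in\Lambda}b_x^2\,(T_x+t_x)^2,$$

where $t_x$ depends only on the $T_y$ with $y>x$.

Let $\theta(u)=\sum_{k\in\mathbb Z}e^{-uk^2}$. Poisson summation gives $\sum_ke^{-u(k+t)^2}\le\theta(u)$ for all real $t$. Summing over the $T_x$ in increasing order of $x$, we obtain for every $\beta>0$

$$e^{(h-o(1)-\beta\Delta^2)n^d}\le\sum_{T\in\mathbb Z^\Lambda}e^{-\beta\|Q*T\|_2^2}\le\theta\big(\beta M(Q)^2\big)^{n^d}.$$

Take $\beta=h/(2\Delta^2)$ and $u=\beta M(Q)^2$, and let $n\to\infty$. Then

$$h/2\le\log\theta(u)\le\theta(u)-1\le\frac2{e^u-1},$$

which is the claim. ∎

The bound does not depend on the alphabets of the competing sources. For an invertible blur, it bounds $\int\log|\hat W'/\hat W|$ from above, uniformly over all explanations.

### 5.2 Lehmer's conjecture

Can one keep dividing integer kernels out of an image forever? The irreducible integer kernels with $M=1$ are, up to units, cyclotomic polynomials in a monomial [5]. Discrete derivatives are examples, and Theorem 4 does not restrict them.

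For all other kernels, the question is equivalent to a problem posed by Lehmer in 1933 [18]. *Lehmer's conjecture* states that there is $c>1$ such that no integer polynomial in one variable has Mahler measure in $(1,c)$.

**Theorem 5** *For each $d\ge1$, the following are equivalent:*

1. *Lehmer's conjecture holds.*
2. *Every digital source on $\mathbb Z^d$ with positive entropy rate has, up to units, only finitely many irreducible removable kernels with $M>1$.*

**Proof:** By Lawton's theorem [17], the Mahler measure of an integer polynomial in several variables is a limit of Mahler measures of integer polynomials in one variable. So statement 1 gives the same gap $(1,c)$ in $\mathcal R$. The least common multiple of $t$ non-associate irreducible kernels with $M>1$ then has measure at least $c^t$, and Theorem 4 bounds $t$.

The converse is proved in Appendix A.2. ∎

## 6 Conclusion

For digital sources of positive entropy rate, the blurred image determines a nonzero summable blur up to a ratio of integer kernels. No model of the source distribution is needed, and the blur need not be invertible. The ambiguity disappears among isotropic blurs, and reduces to sign and shift among primitive sources.

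The proofs use the discreteness of the source before blurring, and they do not cover continuous amplitudes. The estimator of Section 4.3 is consistent, but we give neither a convergence rate nor an efficient algorithm. Theorem 5 is an equivalence and does not decide Lehmer's conjecture.

## A Proofs and derivations

### A.1 Proof of Proposition 7

Let $\mathcal G_0=\sigma(S_x:x\ne0)$. By (E1), $h(S)\ge H(S_0|\mathcal G_0)>0$.

Suppose that (3) holds with coprime $P,Q$. Almost every ergodic component of $(S,S')$ has the same law of $S$ and still satisfies (3). So we may assume that the pair is ergodic. Let $\Pi$ be its Pinsker σ-algebra, the largest invariant σ-algebra of zero entropy. We use the Rokhlin–Sinai theorem [23] in its form for ergodic $\mathbb Z^d$-actions [10, 16]: every square-integrable function orthogonal to $L^2(\Pi)$ has an absolutely continuous spectral measure.

Put $\bar S=S-\mathbb E[S|\Pi]$ and $\bar S'=S'-\mathbb E[S'|\Pi]$. By (3),

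$$Q*\bar S'=P*\bar S. \tag{10}$$

The spectral measure of $\bar S'$ gives no mass to the zeros of $\hat Q$. Hence $\bar S'$ and $Q*\bar S'$ have the same closed linear span. By (10), each $\bar S'_x$ lies in the closed linear span of the variables $\bar S_y$.

Next we show that $S_0$ has the same conditional law given $\mathcal G_0$ as given $\mathcal G=\mathcal G_0\vee\Pi$. For $k\ge2$, let $\mathcal G_k$ be generated by the $S_x$ with $x\notin k\mathbb Z^d$ or $x<0$. Apply (E1) and (E3) to the shifts by $k\mathbb Z^d$, for which $\Pi$ still has zero entropy, with $\mathcal F=\sigma(S_x:x\notin k\mathbb Z^d)$. This gives

$$H(S_0|\mathcal G_k)=H(S_0|\mathcal G_k\vee\Pi).$$

Now $\mathcal G_k\subset\mathcal G_0$, and $\mathcal G_k$ includes all pixels with $0<|x|_\infty<k$. Letting $k\to\infty$, martingale convergence gives $H(S_0|\mathcal G_0)=H(S_0|\mathcal G)$. So the two conditional laws agree.

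Let $e=S_0-\mathbb E[S_0|\mathcal G]$, which is nonzero. The projection $I-\mathbb E[\,\cdot\,|\mathcal G]$ sends $\bar S_0$ to $e$ and every other $\bar S_y$ to zero. Hence there are real constants $g_x$ with

$$S'_x-\mathbb E[S'_x|\mathcal G]=g_xe.$$

Thus $S'_x-g_xS_0$ is $\mathcal G$-measurable. With positive probability, $S_0$ can take two consecutive values given $\mathcal G$, while $S'_x$ is always an integer. Therefore $g_x\in\mathbb Z$.

Finally, $g_x\,\mathbb Ee^2=\mathbb E[\bar S'_xe]$. This tends to zero as $|x|\to\infty$, by absolute continuity and the Riemann–Lebesgue lemma. So $g\in\mathcal R$. Applying the projection to (10) gives $Q*g=P$. Since $P$ and $Q$ are coprime, $Q$ is a unit. ∎

### A.2 A source with infinitely many removable kernels

Suppose that Lehmer's conjecture fails. Then there are pairwise non-associate irreducible polynomials $Q_j\in\mathbb Z[z]$ with

$$M(Q_j)>1,\qquad\sum_{j\ge1}\log M(Q_j)\le\tfrac14\log2.$$

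Since $M(Q_j)<2$, we may take them monic. We construct a source on $\mathbb Z$. For $d>1$, use independent copies of it on parallel lines.

Identify a word of length $N$ with a polynomial of degree less than $N$. Evaluation at the roots embeds $\mathbb Z[z]/(Q_j)$ as a lattice in a real vector space of dimension $\deg Q_j$. At a root $\alpha$, a binary word has modulus at most $N\max(1,|\alpha|)^N$. So the binary words of length $N$ occupy at most

$$C_jN^{\deg Q_j}M(Q_j)^N \tag{11}$$

classes modulo $Q_j$, with $C_j$ independent of $N$.

Start with $\mathcal C_0=\{0,1\}$ and $n_0=1$. Given a set $\mathcal C_{j-1}$ of binary words of length $n_{j-1}$, choose a multiple $n_j$ of $n_{j-1}$ so large that (11), with $N=n_j$, is at most $M(Q_j)^{2n_j}$. Among the concatenations of words of $\mathcal C_{j-1}$ that have length $n_j$, let $\mathcal C_j$ be a largest class modulo $Q_j$. By induction,

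$$\frac{\log|\mathcal C_j|}{n_j}\ge\log2-2\sum_{i\le j}\log M(Q_i)\ge\tfrac12\log2.$$

Let $\mathcal D_j=\mathcal C_j-\mathcal C_j$. Its words have entries in $\{-1,0,1\}$ and are multiples of $Q_j$. Each is a concatenation of words of $\mathcal D_{j-1}$.

Let $\Omega_j$ consist of all shifts of two-sided infinite concatenations of words of $\mathcal D_j$. These sets are compact, shift-invariant and decreasing. Independent uniform words with a uniform offset give a stationary law on $\Omega_j$ of entropy rate at least $\frac12\log2$. By (E1), a weak limit point of these laws is the law of a source $S$ supported on $\bigcap_j\Omega_j$, with $h(S)\ge\frac12\log2$.

Dividing word by word, every $s\in\Omega_j$ equals $Q_j*t$ for an integer sequence $t$ bounded by a constant that depends only on $j$. Such pairs $(s,t)$ form a compact shift-invariant set, so the law of $S$ lifts to a stationary law on it. Thus $S=Q_j*T$ for a digital field $T$, and $Q_j$ is removable with $P=1$. This holds for every $j$, so statement 2 of Theorem 5 fails. ∎
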